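# NETWORK DESIGN WITH BPR CONGESTION AND POWER COSTS: A SCALING PROOF OF MARCOTTE'S WORST-CASE BOUNDS

Claude

*Autonomous unpublished manuscript*

Marcotte (1986) obtained worst-case guarantees for three heuristics for the continuous network design problem, with travel times of BPR type and investment costs proportional to a fixed power of capacity. We derive all three from one short argument, in which the whole capacity vector is multiplied by a scalar. The optimal capacities are never computed. As in the original analysis, each heuristic is assumed to solve its single-level program to global optimality. For linear or concave investment costs we also obtain the exact ratio of the parametric heuristic, which Marcotte had enclosed between two bounds in the linear case.

*Key words:* Network Design, Bilevel Programming, Wardrop Equilibrium, Worst-Case Analysis.

## 1. Introduction

A planner who chooses the capacities of a road network does not choose the routes of its users. These settle into an equilibrium in the sense of Wardrop [6], so that minimizing travel time plus investment is a bilevel program. Early treatments are those of Abdulaal and LeBlanc [1] and Dantzig et al. [3]. Gairing, Harks and Klimm [4] proved the problem APX-hard.

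The main result of Marcotte [5] is a worst-case analysis for travel times $\alpha_a+\beta_a(v_a/z_a)^p$ and investment costs $l_az_a^m$, where $v_a$ and $z_a$ are the flow and capacity of link $a$, and $p,m>0$. Write $R_m^p(H)$ for the worst ratio of the cost achieved by a heuristic $H$ to the optimal cost. For the heuristics H2, H3 and H5 recalled below, Propositions 9, 10 and 13 of [5] state that

$$R_1^p(\mathrm{H2})=p+1,\tag{1}$$

$$R_m^p(\mathrm{H3})=\frac{m(p+1)}{m+p}+\frac{p}{(m+p)(p+1)^{m/p}},\tag{2}$$

$$1+\frac{p}{\xi(p+1)}\le R_1^p(\mathrm{H5})\le\frac{\xi^{p/(p+1)}}{(p+1)^{1/(p+1)}}\left[1+\frac{p}{\xi(p+1)}\right]^2,\tag{3}$$

where $\xi>0$ is the parameter of H5. For linear investment costs, (2) gives a ratio below 2, equal to $5/4$ when $p=1$.

The proofs in [5] solve for each capacity in closed form, substitute the result into the objective, and treat the heuristics by three separate calculations. The simplest later proof known to us is that of Gairing, Harks and Klimm [4, Theorem 4.2 of the arXiv version]. It gives the upper bound in (2) for $m=1$, and it applies to much more general travel times, which we do not consider. It uses an optimality condition and a scaling factor for each link, and a lemma relating these to a price-of-anarchy constant, which is then evaluated for polynomials.

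In this paper those calculations are replaced by one derivative in one scalar variable. It shows that total congestion delay and total investment stand in the ratio $m:p$ at the optimum of the single-level program. One chain of inequalities then gives all three upper bounds, and networks of one or two links give the lower bounds.

Several ingredients are borrowed. The potential function is that of Beckmann, McGuire and Winsten [2]. The view of H2 and H3 as cases of H5, the comparison of objectives that differ by a weight, and the use of two-route examples come from [5]. Both [4] and [5] use first-order conditions in the capacities link by link, and uniform scaling of capacities is the basis of the algorithm ScaleUniformly of [4]. No result of [4] or [5] is assumed here.

Section 2 states the problem, Section 3 puts the heuristics in a common form, and Section 4 proves the bounds.

## 2. Mathematical formulation

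We use the following notation.

- $A$: the finite set of directed links, parallel links being allowed.
- $\Phi$: the polyhedron of link flows $v=(v_a)_{a\in A}$ that carry given origin-destination demands. It is assumed nonempty, with $0\notin\Phi$.
- $z=(z_a)_{a\in A}\ge0$: the capacity vector.

**Assumption 1.** The travel time on link $a$ is $S_a(v_a/z_a)=\alpha_a+\beta_a(v_a/z_a)^p$ and its investment cost is $l_az_a^m$. Here $\alpha_a\ge0$ and $\beta_a,l_a>0$, and the exponents $p,m>0$ are common to all links.

This assumption holds throughout. The total cost is $F=L+C+G$, where

$$L(v)=\sum_{a\in A}\alpha_av_a,\qquad C(v,z)=\sum_{a\in A}\beta_a\frac{v_a^{p+1}}{z_a^p},\qquad G(z)=\sum_{a\in A}l_az_a^m$$

are the free-flow time, the congestion delay and the investment. As in [4], a link of zero capacity is closed: its term in $C$ is $0$ if $v_a=0$ and $+\infty$ otherwise. For $t>0$ we have

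$$C(v,tz)=t^{-p}C(v,z),\qquad G(tz)=t^mG(z).\tag{4}$$

A flow $v\in\Phi$ on the open links is an *equilibrium* for $z$ if

$$\sum_{a:\,z_a>0}S_a(v_a/z_a)(w_a-v_a)\ge0$$

for every $w\in\Phi$ on the open links. This is the first-order condition for minimizing, over $v\in\Phi$, the convex potential of [2],

$$B(v,z)=L(v)+\frac{C(v,z)}{p+1},\tag{5}$$

whose partial derivatives are the travel times. A pair $(v,z)$ is *feasible* if $v$ is an equilibrium for $z$. The design problem is to minimize $F$ over feasible pairs, and we denote the infimum by $F^*$. A *system optimum* minimizes $F$ over all $v\in\Phi$ and $z\ge0$.

## 3. Heuristic procedures

Fix $t>0$ and put

$$k=\frac{t^{-p}}{p+1},\qquad F_k=L+k(C+G).$$

**Procedure P($t$)**

*Step 1.* Find a global minimizer $(\bar v,\bar z)$ of $F_k$ over $v\in\Phi$, $z\ge0$.

*Step 2.* Return $(\bar v,t\bar z)$.

A minimizer exists, since $\min_zF_k(v,z)$ is attained, is continuous in $v$, and tends to infinity with $\|v\|$. We check that each of the three heuristics is of this form.

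### 3.1. Heuristic H2

This heuristic alternates between computing an equilibrium and choosing the best capacities for the current flow. Let $z_a(v_a)$ minimize the contribution of link $a$ to $C+G$. The solution analyzed in [5] has capacities $z_a(v_a)$, where $v$ minimizes

$$\sum_{a\in A}\int_0^{v_a}S_a\big(x/z_a(x)\big)\,dx$$

over $\Phi$. By the envelope theorem,

$$\frac{\partial}{\partial v_a}\min_zF_k(v,z)=S_a\!\left(\frac{v_a}{t\,z_a(v_a)}\right)\qquad(v_a>0).\tag{6}$$

For $t=1$ the sum of integrals therefore equals $\min_zF_k(v,z)$, as both vanish at $v=0$. Thus H2 is P(1).

### 3.2. Heuristic H3

This heuristic takes a system optimum, keeps its flow, and multiplies its capacities by

$$\theta=(p+1)^{-1/p}$$

(compare formulas (22) and (26) of [5]). Since $t=\theta$ gives $k=1$ and $F_k=F$, heuristic H3 is P($\theta$).

### 3.3. Heuristic H5

This heuristic returns a minimizer of $B+\xi G$. Choose $t=((p+1)\xi)^{-1/(m+p)}$, so that $\xi t^m=k$. By (4),

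$$B(v,tz)+\xi G(tz)=F_k(v,z).$$

Thus H5 is P($t$).

## 4. Worst-case analysis of the heuristics

**Definition.** $R_m^p(H)$ is the supremum of $F(v^H,z^H)/F^*$ over all instances with exponents $p,m$ and all outputs $(v^H,z^H)$ of $H$.

Besides $k$, the bounds involve the quantity

$$\sigma=\sigma(t)=\frac{m\,t^{-p}+p\,t^m}{m+p}.$$

By the weighted arithmetic-geometric mean inequality, $\sigma(t)\ge1$, with equality only at $t=1$.

**Proposition 1.** *For all $p,m,t>0$, the output of* P($t$) *is feasible, and*

$$R_m^p(\mathrm P(t))\le\max\{\sigma,\ k,\ \sigma/k\}.\tag{7}$$

**Proof.** By (4) and (5), $B(v,t\bar z)=F_k(v,\bar z)-kG(\bar z)$. The right side is least at $v=\bar v$, so $\bar v$ is an equilibrium for $t\bar z$.

Let $\bar L,\bar C,\bar G$ be the values of $L,C,G$ at $(\bar v,\bar z)$. Replacing $\bar z$ by $s\bar z$ cannot decrease $F_k$, so the derivative of $s^{-p}\bar C+s^m\bar G$ vanishes at $s=1$. Hence $p\bar C=m\bar G$, and

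$$F(\bar v,t\bar z)=\bar L+t^{-p}\bar C+t^m\bar G=\bar L+\sigma\cdot(\bar C+\bar G).$$

Comparing coefficients and using the minimality of $(\bar v,\bar z)$, we obtain, for all $v\in\Phi$ and $z\ge0$,

$$\begin{aligned}
F(\bar v,t\bar z)&\le\max\{1,\sigma/k\}\,F_k(\bar v,\bar z)\\
&\le\max\{1,\sigma/k\}\,F_k(v,z)\\
&\le\max\{1,\sigma/k\}\max\{1,k\}\,F(v,z).
\end{aligned}$$

Since $\sigma\ge1$, the last coefficient is the right side of (7). □

**Proposition 2.** *Equality holds in* (7) *if $m\le1$ or $k\ge1$.*

**Proof.** Say that a link has *type* $(\alpha,e)$ if

$$\alpha_a=\alpha,\qquad\beta_a=\frac{em}{m+p},\qquad l_a=\frac{ep}{m+p}.$$

With unit flow and capacity $y$, it costs $\alpha+e\sigma(y)$.

Send one unit of demand over a single link of type $(0,1)$. Then $F^*=1$ and $\bar z=1$, and the output costs $\sigma$. This proves equality when $k=1$. It also does so when $m\ge1$ and $k\ge1$, because then $\sigma/k\ge m(p+1)/(m+p)\ge1$ and the maximum in (7) is $\sigma$.

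Now let $m\le1$. It remains to approach the ratios $\sigma/k$ and $k$. Add a parallel link of type $(\alpha,\varepsilon)$, with $0<\varepsilon<1/2$. A link of type $(\alpha,e)$ with flow $x\in(0,1]$ and capacity $xy$ contributes

$$e\,\frac{mxy^{-p}+px^my^m}{m+p}\ge xe\,\sigma(y)\ge xe$$

to $C+G$. So if the first link carries $x\in[0,1]$, then

$$F_k\ge xk+(1-x)(\alpha+k\varepsilon),$$

and equality can be attained at $x=0$ and at $x=1$.

For $\alpha=k$, Step 1 therefore builds only the first link, and the output costs $\sigma$. The second link alone, with unit capacity, is a feasible design of cost $k+\varepsilon$.

For $\alpha=k(1-2\varepsilon)$, Step 1 builds only the second link, and the output costs at least $k(1-2\varepsilon)$. The first link alone, with unit capacity, is a feasible design of cost 1.

Letting $\varepsilon\to0$ gives the lower bounds $\sigma/k$ and $k$. □

Statements (1)–(3) now follow by substitution.

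### 4.1. Heuristic H2

**Corollary 3.** *$R_m^p(\mathrm{H2})\le p+1$ for all $p,m>0$, with equality if $m\le1$. In particular,* (1) *holds.*

**Proof.** For $t=1$ we have $\sigma=1$ and $k=1/(p+1)$. □

### 4.2. Heuristic H3

**Corollary 4.** *Formula* (2) *holds for all $p,m>0$.*

**Proof.** For $t=\theta$ we have $k=1$. The ratio is therefore $\sigma(\theta)$, which is the right side of (2). □

In particular, $R_m^p(\mathrm{H3})\to1$ as $m\to0$, and $R_1^p(\mathrm{H3})=1+p\theta/(p+1)\to2$ as $p\to\infty$. This is Corollary 11 of [5].

### 4.3. Heuristic H5

**Corollary 5.** *For all $p,\xi>0$,*

$$R_1^p(\mathrm{H5})=\left[1+\frac{p}{\xi(p+1)}\right]\max\left\{1,\ \frac{\xi^{p/(p+1)}}{(p+1)^{1/(p+1)}}\right\}.\tag{8}$$

*In particular,* (3) *holds.*

**Proof.** For $m=1$, Section 3.3 gives

$$k=\xi t=\frac{\xi^{p/(p+1)}}{(p+1)^{1/(p+1)}},\qquad\rho:=\frac\sigma k=1+\frac{p}{\xi(p+1)}.$$

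As $\sigma\ge k$, the ratio is $\max\{\rho,\sigma\}=\rho\max\{1,k\}$, which is (8). Since $\rho,\sigma\ge1$, it lies between $\rho$ and $\sigma\rho=k\rho^2$, which is (3). □

For $\xi=1$, formula (8) gives $R_1^p(\mathrm{H5})=1+p/(p+1)$. The limit as $p\to\infty$, which the proof of Corollary 14 of [5] places between 2 and 4, is therefore 2.

### 4.4. Heuristic H0

The one remaining worst-case statement in [5], Proposition 8, is a lower bound for the heuristic H0, which installs system-optimal capacities and lets the flow reach equilibrium. It is independent of (1)–(3). For completeness we prove it with a variant of Marcotte's three-link example.

**Proposition 6.** *$R_1^p(\mathrm{H0})\ge1+p\theta/(p+1)$ for all $p>0$. Hence $\liminf_{p\to\infty}R_1^p(\mathrm{H0})\ge2$.*

**Proof.** Take links $1\to2$ and $2\to3$ of type $(0,\frac12)$, and a link $1\to3$ of type $(1-2\varepsilon,\varepsilon)$. Let the demands between their endpoints be $\theta$, $\theta$ and $1-\theta$ respectively.

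Since $m=1$, a link of type $(\alpha,e)$ with flow $x$ and capacity $xy$ costs $x(\alpha+e\sigma(y))$. The system optimum thus sets capacities equal to flows and follows shortest paths for the lengths $\alpha+e$. Its capacities are $\theta,\theta,1-\theta$.

At equilibrium, both routes from 1 to 3 take time at least $1-2\varepsilon$. This is clear if the direct link is used. If it is not, the other two links carry unit flow and together take time $\theta^{-p}/(p+1)=1$. Total travel time is therefore at least $(\theta+(1-\theta))(1-2\varepsilon)=1-2\varepsilon$, and the investment is at least $p\theta/(p+1)$.

The capacities $1,1,0$ give a feasible design of cost 1. Let $\varepsilon\to0$. □

**Remarks.** In [5], a link with $v_a=z_a=0$ in a heuristic solution is assigned the limiting value of its flow-capacity ratio, instead of being closed. The results are the same under that convention. By (6), the travel times of the output are then the one-sided partial derivatives of the function that $\bar v$ minimizes, so $\bar v$ is still an equilibrium. The inequalities in Proposition 1 hold for all pairs $(v,z)$, feasible or not. In the comparison designs of Propositions 2 and 6, the closed link may be given a small capacity $\delta$. It then carries $O(\delta)$ flow at equilibrium, and the cost tends to the stated value as $\delta\to0$.

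Section 3 also shows that H3 is the case $\xi=(p+1)^{m/p}$ of H5. This agrees with the value $\xi=p+1$ given in [5] only when $m=p$.

## 5. Conclusion

Under Assumption 1, the guarantees for H2, H3 and H5 all follow from the homogeneity relations (4) and the resulting identity $p\bar C=m\bar G$. The bound (7) is exact for H3 with arbitrary positive exponents, and for the whole family when investment costs are linear or concave. When $m>1$ and $k<1$, a case that does not occur in (1)–(3), we have proved only the upper bound.

## References

[1] M. Abdulaal and L.J. LeBlanc, "Continuous equilibrium network design models", *Transportation Research B* 13 (1979) 19-32.

[2] M. Beckmann, C.B. McGuire and C.B. Winsten, *Studies in the economics of transportation* (Yale University Press, New Haven, 1956).

[3] G.B. Dantzig et al., "Formulating and solving the network design problem by decomposition", *Transportation Research B* 13 (1979) 5-18.

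[4] M. Gairing, T. Harks and M. Klimm, "Complexity and approximation of the continuous network design problem", *SIAM Journal on Optimization* 27 (2017) 1554-1582; arXiv:1307.4258.

[5] P. Marcotte, "Network design problem with congestion effects: A case of bilevel programming", *Mathematical Programming* 34 (1986) 142-162.

[6] J.G. Wardrop, "Some theoretical aspects of road traffic research", *Proceedings of the Institution of Civil Engineers, Part II* 1 (1952) 325-378.
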